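# WHICH TASKS CERTIFY A REPRESENTATION? ERROR BOUNDS WITHOUT REPEATED LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability theorems assume that a model has matched the true conditional probabilities, and one label per input cannot in general confirm this. We show that different tasks sharing a representation can confirm it for one another. We consider conditionally independent labels with unknown multinomial-logit heads on an arbitrary measurable $d$-dimensional representation. Every jointly calibrated product predictor is then Bayes optimal on all but at most $d$ tasks.

For a frozen $d$-dimensional predictor with heads in general position, and a sufficiently small known probability floor, we determine exactly which support patterns admit a vanishing confidence bound on excess risk: every $k$ latent coordinates must be touched by at least $k+1$ tasks. Under this condition an explicit bound is within a constant factor of the true error plus $n^{-1/2}$, and this rate is optimal. It also certifies block specificity when the fitted heads are injective and the supports separate the blocks.

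With $d+1$ tasks, exponentially many samples can be necessary. For binary tasks, polynomially many suffice if the fitted heads stay well conditioned after $O(d)$ deletions. Finally, for unknown nonlinear binary heads with fixed joint conditioning constants, $O(d)$ tasks suffice for joint calibration to imply optimality.

## 1 INTRODUCTION

A predictor can be perfectly calibrated while its representation is far from the true one. The difficulty is that unexplained variation in the labels may be either noise or signal that the encoder has missed. Predictive identifiability results exclude the second possibility by assumption (Roeder et al., 2021; Lachapelle et al., 2023).

Anonymous (2027) replace exact matching by a quantitative bound: the nuisance variance in a learned block is controlled by the errors in the tasks' conditional distributions, which they call signatures. Those errors are unobserved, and they leave a finite-sample certificate from labels open. We ask: *which collections of tasks allow sampled labels to prove that a fitted representation is correct?*

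For one task there is a known obstruction. Label noise can always be reinterpreted as a rapidly varying function of the input (Barber, 2020). Two independent labels for the same task and input remove the obstruction (Johnson et al., 2024), but many outcomes occur only once. Smoothness assumptions also remove it, at rates that deteriorate with the input dimension.

Our main result answers the question for logit heads, with no repeated labels and no regularity of the encoder. The mechanism is an identity for any group of tasks that outnumbers the coordinates it uses. It converts the unobserved error into observable frequencies of label patterns and their one-task swaps. We do not need to know the true heads. If some task lies in no minimal group of this kind, we construct wrong models that no sample can exclude. We then show what further tasks provide: polynomial sample size, tolerance to misspecification, and an extension to unknown nonlinear heads.

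**Earlier ideas, and the new step.** For a calibrated predictor, excess risk is the grouping loss, for which Perez-Lebel et al. (2023) estimate lower bounds. The upper bounds of Johnson et al. (2024) are the closest precedent. Their repeated label is the simplest instance of the affine relations among tasks used here. Steinhardt & Liang (2016) use conditionally independent views to estimate risk without labels, which does not determine the Bayes risk.

Several tools are borrowed. Ratios of response-pattern probabilities are standard in item response theory (Cressie & Holland, 1983; Holland, 1990), as are off-diagonal covariances in factor analysis (Anderson & Rubin, 1956). Lemma 5 adapts Barber's argument. Lemma 9 is a version of the leverage reweighting of Cohen et al. (2015). Our contribution is to show that distinct tasks with unknown heads bound one another's error, with an exact support criterion and a matching rate.

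## 2 SETUP: FROZEN PREDICTORS AND CERTIFICATES

Let $X$ have a fixed atomless law on a standard Borel space. The true representation is $Z=\zeta(X)\in\mathbb R^d$, where $\zeta$ is any measurable map. Its coordinates may be dependent.

Task $t\in[T]$ has $K_t\ge2$ classes and a known nonempty support $S_t\subseteq[d]$, and the supports cover $[d]$. Taking every $S_t=[d]$ expresses no knowledge of supports. Given $X=x$, the labels $Y_1,\dots,Y_T$ are independent, with

$$q_t(k\mid x)\ \propto\ \exp\big(\langle g_{tk},\zeta(x)_{S_t}\rangle+b_{tk}\big).\tag{1}$$

The encoder and all head coefficients are unknown. Write $\mathcal M$ for this class, and $\mathcal M_\tau$ for the subclass with all $q_t(k\mid x)\ge\tau$.

A frozen predictor $\tilde q$ has the form (1), with its own heads and features $W=\tilde\zeta(X)\in\mathbb R^d$. Its probabilities are at least $\tilde\tau>0$, and we take $\tau<\tilde\tau$. The covariance of $W$ is finite and nonsingular. We treat the mean and covariance of $W$ as known, since they involve no labels. Let $V\in\mathbb R^{d+1}$ list an orthonormal basis of $\operatorname{span}(1,W)\subset L^2$.

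The signature error, which equals the excess Brier risk, is

$$\epsilon^2=\sum_t\mathbb E\|q_t(\cdot\mid X)-\tilde q_t(\cdot\mid X)\|^2 .$$

Fix $\alpha\in(0,1/4]$. We observe $n$ independent held-out copies of $(X,Y_1,\dots,Y_T)$. A *certificate* is a statistic $U_n$ satisfying

$$\mathbb P(\epsilon^2\le U_n)\ge1-\alpha\qquad\text{for every model in }\mathcal M_\tau .$$

Let $\tilde{\mathbb P}$ denote the model in which the predictor is exactly right. A useful certificate should at least tend to zero under $\tilde{\mathbb P}$.

**Circuits.** A set of tasks is *matchable* if its supports have distinct representatives. A *circuit* $\mathcal C$ is a minimal set that is not matchable. It has at least two tasks. By Hall's (1935) theorem, its supports together contain fewer than $|\mathcal C|$ coordinates.

Two label vectors $y,y'$ on $\mathcal C$ are *opposite* if $y_t\ne y'_t$ for every $t\in\mathcal C$. For such a pair, define

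$$\eta_t=\log\frac{q_t(y'_t\mid X)}{q_t(y_t\mid X)},\qquad \tilde\eta_t=\log\frac{\tilde q_t(y'_t\mid X)}{\tilde q_t(y_t\mid X)},\qquad \delta_t=\eta_t-\tilde\eta_t .$$

The fitted heads are in *general position* if, for every circuit and opposite pair, any $|\mathcal C|-1$ of the $\tilde\eta_t$ have linearly independent slopes in $W$. This can be checked from the predictor. It holds for almost all fitted slopes, because a matching exhibits a minor that is a nonzero polynomial. No corresponding condition is imposed on the true heads.

## 3 THE ERRORS A CALIBRATED PREDICTOR CAN HIDE

Fix a circuit and an opposite pair. The true log odds $\eta_t$ are $|\mathcal C|$ affine functions of fewer than $|\mathcal C|$ variables, so some nonzero linear combination of them is constant. Exchanging $y_t$ and $y'_t$ reverses the signs of $\eta_t,\tilde\eta_t,\delta_t$. After such exchanges,

$$\sum_{t\in\mathcal C}\kappa_t\eta_t\ \text{ is constant},\qquad \kappa_t\ge0,\qquad\sum_t\kappa_t=1.\tag{2}$$

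We call the resulting pair *oriented*. The weighted error

$$r=\sum_t\kappa_t\delta_t=\text{constant}-\sum_t\kappa_t\tilde\eta_t\tag{3}$$

is then an affine function of the fitted log odds, however irregular the individual errors are.

Let $L_y=\prod_{t\in\mathcal C}q_t(y_t\mid X)/\tilde q_t(y_t\mid X)$. Let $y^t$ and $y'^t$ be the vectors obtained by swapping the $t$-th entries of $y$ and $y'$. Put $\phi(u)=e^u-1-u$, which is positive unless $u=0$.

**Lemma 1 (Swap identity).** *Pointwise in $X$,*

$$\sum_t\kappa_t\big(L_{y^t}+L_{y'^t}-L_y-L_{y'}\big)-(L_y-L_{y'})\,r=\sum_t\kappa_t\big[L_y\,\phi(\delta_t)+L_{y'}\,\phi(-\delta_t)\big].\tag{4}$$

*Proof.* Substitute $L_{y^t}=L_ye^{\delta_t}$ and $L_{y'^t}=L_{y'}e^{-\delta_t}$. □

In the next theorem only, $\tilde q$ may be any predictor with positive probabilities, without the form (1). It is *jointly calibrated* if the law of $Y$ given the prediction $\tilde q(\cdot\mid X)$ is $\bigotimes_t\tilde q_t(\cdot\mid X)$.

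**Theorem 2 (Calibration forces optimality).** *Under any model in $\mathcal M$, the tasks on which a jointly calibrated predictor is not almost surely correct form a matchable set. In particular, there are at most $d$ of them. Every matchable set occurs for some model and some jointly calibrated predictor.*

*Proof.* Suppose the incorrect tasks contain a circuit. For each of its tasks, choose two classes for which $\delta_t$ is not almost surely zero, and orient the pair.

Condition on the prediction. Then $r$ is constant by (3), and every $L$ has conditional mean one. The left side of (4) therefore has conditional mean zero. The right side is nonnegative, so $\delta_t=0$ almost surely whenever $\kappa_t>0$. This is a contradiction.

Conversely, take independent Gaussian coordinates. Let each task of a matchable set depend nontrivially on its matched coordinate alone, and let the other heads be constant. The constant predictor that reports the marginal laws is jointly calibrated and is wrong exactly on that set. □

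## 4 FINITE-SAMPLE CERTIFICATES

Exact calibration cannot be verified from a sample, and Theorem 2 does not say which tasks are correct. Both gaps close under a condition on the supports. For $F\subseteq[d]$, let $N(F)=\{t:S_t\cap F\ne\varnothing\}$. The *surplus condition* is

$$|N(F)|\ge|F|+1\qquad\text{for every nonempty }F\subseteq[d].\tag{5}$$

For full supports it reads $T\ge d+1$.

**Theorem 3 (Exact criterion and optimal rate).** *Work under Section 2, with fitted heads in general position.*

*(a) If (5) holds, there is an explicit statistic $U_n$ such that, for every $n$ and every model in $\mathcal M_\tau$,*

$$\mathbb P\big(\epsilon^2\le U_n\le C(\epsilon^2+n^{-1/2})\big)\ge1-\alpha .$$

*The constant depends only on the supports, the fitted heads, $\operatorname{Cov}(W)$, $\tau$ and $\alpha$.*

*(b) If (5) holds, there is $c>0$ such that every certificate satisfies $\tilde{\mathbb P}(U_n\ge cn^{-1/2})\ge1/2$ for every $n$.*

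*(c) If (5) fails, there are $\tau_0,c>0$ such that, for $\tau\le\tau_0$, every certificate satisfies $\tilde{\mathbb P}(U_n\ge c)\ge1-\alpha$ for every $n$. This part does not need general position.*

The criterion does not involve the numbers of classes. The constant in (a) does not involve the input dimension or the complexity of either encoder.

### 4.1 FINITELY MANY MOMENTS CONTROL THE ERROR

For a circuit $\mathcal C$, put

$$I_y=\frac{\mathbf 1\{Y_{\mathcal C}=y\}}{\prod_{t\in\mathcal C}\tilde q_t(y_t\mid X)},\qquad\text{so that}\qquad\mathbb E[I_y\mid X]=L_y .$$

Each opposite pair has the observable moments

$$\omega_t=\mathbb E[I_{y^t}+I_{y'^t}-I_y-I_{y'}],\qquad \mu=\mathbb E[(I_y-I_{y'})V].$$

Let $D_{\mathcal C}$ be the maximum of $\max_t|\omega_t|+\|\mu\|^2$ over opposite pairs.

Set $\Lambda=\log(1/\tau)$, which bounds every $|\eta_t|$ and $|\tilde\eta_t|$. Let $\sigma$ be the smallest standard deviation of $\sum_{t\in\mathcal C\setminus\{u\}}\beta_t\tilde\eta_t$, over circuits, opposite pairs, $u\in\mathcal C$ and $\|\beta\|_1=1$. General position gives $0<\sigma\le\Lambda$.

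**Proposition 4 (Two-sided control).** *For every model in $\mathcal M_\tau$, every circuit of size $s$, every opposite pair and every $u\in\mathcal C$,*

$$\mathbb E\delta_u^2\le32\Lambda^2\sigma^{-2}\tau^{-2s}D_{\mathcal C}.\tag{6}$$

*Conversely, $D_{\mathcal C}\le C_\tau^s\,\epsilon^2$, where $C_\tau$ depends only on $\tau$.*

*Proof.* Orient the pair. This leaves each $\delta_t^2$ unchanged. Put $H=\sum_t\kappa_t\mathbb E\delta_t^2$.

We have $L_y,L_{y'}\ge\tau^s$ and $\phi(\delta_t)+\phi(-\delta_t)\ge\delta_t^2$. By (3), $r\in\operatorname{span}(1,W)$, and Jensen's inequality gives $\mathbb Er^2\le H$. Taking expectations in (4),

$$\tau^sH\le\max_t|\omega_t|+\|\mu\|\sqrt H .$$

Since $\|\mu\|\sqrt H\le\tau^sH/2+\tau^{-s}\|\mu\|^2/2$, we obtain

$$H\le2\tau^{-2s}D_{\mathcal C}.\tag{7}$$

It remains to handle a small unknown weight $\kappa_u$. By (3),

$$\sqrt H\ge\operatorname{sd}\Big(\sum_t\kappa_t\tilde\eta_t\Big)\ge\sigma(1-\kappa_u)-\Lambda\kappa_u\ge\sigma-2\Lambda\kappa_u .$$

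If $\sqrt H<\sigma/2$, then $\kappa_u\ge\sigma/(4\Lambda)$, and so $\mathbb E\delta_u^2\le4\Lambda H/\sigma$. Otherwise $\mathbb E\delta_u^2\le4\Lambda^2\le16\Lambda^2H/\sigma^2$. The last bound thus holds in both cases, and (7) gives (6).

For the converse, direct substitution and Bessel's inequality give

$$\omega_t=\mathbb E\Big[L_y(e^{\delta_t}-1)\big(1-e^{\sum_{u\ne t}\delta_u}\big)\Big],\qquad \|\mu\|^2\le\mathbb E\Big[L_y^2\big(1-e^{\sum_u\delta_u}\big)^2\Big].$$

Now use $L_y\le\tau^{-s}$, $|\delta_t|\le2\Lambda$ and $|\delta_t|\le2\|q_t-\tilde q_t\|/\tau$. □

*Proof of Theorem 3(a).* Delete any task $t$. By (5) and Hall's theorem, all $d$ coordinates can still be matched to tasks. Adding $t$ to these $d$ tasks gives an unmatchable set, and any circuit inside it contains $t$.

Choose one circuit through each task. Let $s$ be their largest size, $M$ their total number of opposite pairs, and $D$ the largest of their values $D_{\mathcal C}$. Softmax is 1-Lipschitz, so Proposition 4 gives

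$$\epsilon^2\le\bar CD\quad\text{and}\quad D\le C_\tau^s\epsilon^2,\qquad \bar C=32\Lambda^2\sigma^{-2}\tau^{-2s}\sum_tK_t .$$

Estimate the moments by sample means. The four indicators defining $\omega_t$ concern disjoint events. Hence, for each pair, the expected total squared estimation error is at most $\tau^{-2s}(s+d+1)/n$. By Markov's inequality, with probability at least $1-\alpha$, every $|\hat\omega_t-\omega_t|$ and $\|\hat\mu-\mu\|$ is at most

$$e_n=\tau^{-s}\sqrt{M(s+d+1)/(\alpha n)} .$$

Define

$$U_n=\bar C\max_{\text{pairs}}\Big\{\max_t|\hat\omega_t|+e_n+(\|\hat\mu\|+e_n)^2\Big\}.\tag{8}$$

On that event, $\bar CD\le U_n\le\bar C(2D+2e_n+8e_n^2)$. □

### 4.2 WITNESSES FOR THE LOWER BOUNDS

A *randomized model* has $Z=\zeta(X,\xi)$, where $\xi$ is independent noise. It otherwise satisfies (1) and the floor $\tau$. Its error $\bar\epsilon^2$ is computed from the probabilities given $(X,\xi)$.

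**Lemma 5 (Hidden randomness).** *Under a randomized model, every certificate satisfies $\mathbb P(U_n\ge c)\ge1-\alpha$ for each $c<\bar\epsilon^2$.*

*Proof.* Partition the input space into $m$ cells of equal mass. Draw independent copies $\xi_1,\dots,\xi_m$, and use the encoder $\zeta(\cdot,\xi_j)$ on cell $j$. Every realization belongs to $\mathcal M_\tau$.

Its error is a sum of independent terms in $[0,2T/m]$ with total mean $\bar\epsilon^2$, so it converges to $\bar\epsilon^2$ in probability. Averaging coverage over realizations gives $U_n\ge c$ with probability at least $1-\alpha-o(1)$.

When the $n$ inputs occupy distinct cells, the averaged law of their labels is that of the randomized model. A collision has probability at most $n^2/m$. Let $m\to\infty$. □

*Proof of Theorem 3(b).* Keep the fitted heads. Set $Z=W+h\xi v$, where $\xi$ is a fair sign and the direction $v$ changes some fitted log odds. For small $h$ the floor holds, and $\bar\epsilon^2\ge c_1h^2$.

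Averaging over $\xi$ cancels the first-order change in each label probability. The likelihood ratio against $\tilde{\mathbb P}$ is therefore $1+O(h^2)$ uniformly, and the one-sample $\chi^2$ divergence is $O(h^4)$. For $h=c_2n^{-1/4}$ with $c_2$ small, the two sample laws are within $1/4$ in total variation. Apply Lemma 5. □

*Proof of Theorem 3(c).* Take a minimal nonempty $F$ with $|N(F)|\le|F|$. Minimality and coverage give $|N(F)|=|F|$. Hall's theorem then gives a perfect matching between $F$ and $N(F)$.

Keep $Z_j=W_j$ outside $F$, and keep the fitted heads outside $N(F)$. If task $t$ is matched to $j\in F$, give it the head

$$q_t(k\mid z)\propto\exp\big(\beta(2kz_j-k^2)\big),\qquad k\in[K_t].$$

The stochastic matrix $Q_t$ with entries $q_t(k\mid z_j=l)$, for $l,k\in[K_t]$, tends to the identity as $\beta\to\infty$. Fix $\beta$ so large that its off-diagonal entries are below $\tilde\tau/2$, and that $\tilde q_t(\cdot\mid x)Q_t^{-1}$ is a probability vector for every $x$.

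Given $X$, draw $Z_j$ from this vector, independently over $j\in F$. Then $(X,Y)$ has exactly the law $\tilde{\mathbb P}$, while the squared error is at least $\tilde\tau^2/4$ pointwise. Choose $\tau_0$ below $\tilde\tau$ and below all entries of the matrices $Q_t$, and apply Lemma 5. □

**Invertibility does not remove this obstruction.** Suppose that $d\ge2$, that $X$ has a positive density on an open box in $\mathbb R^d$, and that $W$ is bounded. The witnesses for (c) take values in a bounded open box $B$.

Every measurable map into $B$ is a limit in probability of diffeomorphisms onto $B$. To see this, approximate it by constants on finitely many disjoint closed cubes. Send the centers of the cubes near those constants by a diffeomorphism, and precompose with diffeomorphisms that shrink each cube.

When $K_t-1\ge|S_t|$, the heads can also be perturbed to be injective. These approximations converge in sample law and in error. Thus (c) persists, with a smaller $\tau_0$, for smooth invertible encoders and injective true heads.

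### 4.3 FROM SIGNATURE ERROR TO BLOCK SPECIFICITY

Call $S\subseteq[d]$ *resolved* if $W_S$ is an affine function of the fitted log odds of the tasks supported in $S$. An injective fitted head makes its support resolved.

We use a standard fact about principal angles. If two subspaces have equal finite dimension, and every unit vector of one is within $\vartheta$ of the other, then the same holds with their roles reversed.

**Corollary 6 (Label-only specificity certificate).** *If $A$ is the intersection of a nonempty family of resolved sets, then every model in $\mathcal M_\tau$ satisfies*

$$\mathbb E\|W_A-\mathbb E[W_A\mid Z_A]\|^2\le C'\epsilon^2,$$

*where $C'$ depends only on the fitted heads, $\operatorname{Cov}(W)$ and $\tau$. Under the assumptions of Theorem 3(a), $C'U_n$ is therefore a $1-\alpha$ upper confidence bound for the left side.*

*Proof.* We may assume that $\epsilon$ is small, since the left side is at most $\operatorname{tr}\operatorname{Cov}(W)$.

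For a resolved set $S$, every unit vector of $\operatorname{span}(1,W_S)$ is within $O(\epsilon)$ of the span of the constant and the corresponding true log odds. The latter span lies in $\operatorname{span}(1,Z_S)$. It must therefore have dimension $|S|+1$ and equal $\operatorname{span}(1,Z_S)$.

Reversing roles, every unit $f\in\operatorname{span}(1,Z_A)$ is within $O(\epsilon)$ of $\operatorname{span}(1,W_S)$ for each $S$ in the family. Project $f$ onto $\operatorname{span}(1,W)$. Since $\operatorname{Cov}(W)$ is nonsingular, the coefficients outside each $S$ are $O(\epsilon)$. Hence $f$ is within $O(\epsilon)$ of $\operatorname{span}(1,W_A)$.

Both $\operatorname{span}(1,Z_A)$ and $\operatorname{span}(1,W_A)$ have dimension $|A|+1$. Reversing roles again shows that $W_A$ is within $O(\epsilon)$ of an affine function of $Z_A$. □

The antichain condition of Anonymous (2027) says that every latent block is the intersection of the supports containing it. For injective logit heads, Corollary 6 thus supplies their missing certificate under (5), without independence of the blocks.

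**Identification and certification need different designs.** Their Sperner design identifies $B$ blocks with about $\log_2B$ sufficiently rich tasks. Certifying the signatures needs at least $d+1$ tasks, however rich they are.

For example, the three pair supports on three scalar factors identify every factor but violate (5). Any fourth task restores (5), even a binary task on one coordinate. With fitted heads in general position, it makes all four signatures certifiable.

### 4.4 THE COST OF HAVING ONLY ONE SPARE TASK

The constant in (8) grows exponentially with the circuit size. No method avoids this in general.

**Proposition 7 (Exponential cost at the threshold).** *There are absolute constants $\tau,c>0$ with the following property. For every large even $T=d+1$, there are an input law and a binary, fully supported predictor in general position such that every certificate satisfies*

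$$\tilde{\mathbb P}(U_n\ge cT)\ge1-\alpha-2ne^{-cT}.$$

*The $d$ nonzero eigenvalues of the covariance of its logits all equal one absolute constant.*

*Proof.* Let $X$ be uniform on $[-1,1]^T$, with coordinate average $\bar X$. Take fitted logits $\pm\log3+\gamma(X_t-\bar X)$, using the plus sign for the first $T/2$ tasks. They lie in the hyperplane with sum zero, which we use as the latent space. Their covariance is $\gamma^2/3$ times the projection onto it.

Given $X$, start at the fitted success probabilities $p_t$ and randomize them in two stages.

1. Move each probability in the first half by an independent fair $\pm1/16$.
2. Run independent Brownian motions on the second half, stopping each when it has moved by $1/8$.

Track $H=\sum_t\operatorname{logit}p_t$, which starts at zero. At $\gamma=0$, each first-stage coordinate contributes mean $\frac12\log(143/135)$. Each second-stage coordinate contributes mean $-\frac12\log(35/27)$, which is larger in magnitude.

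Fix a small absolute $\gamma>0$. By continuity and Hoeffding's inequality, $H$ is positive after the first stage and negative after the second, except with probability $2e^{-cT}$. Stop all motions at the first zero of $H$ in the second stage, if there is one.

The probability of each label pattern is a product of independent bounded martingales. By optional stopping, the resulting mixture of label laws is exactly the fitted law. If no zero occurs, reset all probabilities to their fitted values. This changes the label law by at most $2e^{-cT}$ in total variation.

The final logits always lie in the hyperplane, so this is a randomized model with floor $1/16$. The first stage gives $\bar\epsilon^2\ge T/512$ for large $T$. Apply Lemma 5. □

## 5 WHAT ADDITIONAL TASKS PROVIDE

Labels in this section are binary and remain conditionally independent given $X$.

### 5.1 A SPECTRAL CERTIFICATE WITH POLYNOMIAL SAMPLE SIZE

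Let the true and fitted means be $p_t=\psi(\eta_t)$ and $\tilde p_t=\psi(\tilde\eta_t)$, with $\tilde\eta$ affine in $W$. Assume that all scores lie in $[-\Lambda,\Lambda]$, on which $0<a\le\psi'\le\chi a$. The link need not be logistic.

Write $\delta=\eta-\tilde\eta$, $R=Y-\tilde p$, $k=2d+1$ and $\ell=8\chi^2k$. Let $\Gamma$ be $\mathbb E[RR^\top]$ with its diagonal set to zero, and define

$$\Phi=\max\{\langle Q,\Gamma\rangle:0\preceq Q\preceq I,\ \operatorname{tr}Q\le k\},\qquad\Psi=\|\mathbb E[RV^\top]\|_F^2 .$$

Thus $\Phi$ is the sum of the positive parts of the $k$ largest eigenvalues of $\Gamma$.

**Theorem 8 (Spectral certificate).** *(a) Suppose $\eta=\eta^\circ+e$, where $\eta^\circ$ lies in an affine subspace of dimension at most $d$ and $\mathbb E\|e\|^2\le\gamma^2$. There is a set $J$ omitting at most $\ell$ tasks such that*

$$\sum_{t\in J}\mathbb E\delta_t^2\le8\Phi/a^2+12\chi^2\gamma^2 .$$

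*(b) Suppose also that $\gamma=0$ and that, after any deletion of at most $\ell$ tasks, the covariance of the remaining fitted scores has $d$-th largest eigenvalue at least $\lambda>0$. Then*

$$\Phi+\Psi\le\epsilon^2\le C(1+d/\lambda)(\Phi+\Psi).$$

*For $n\ge d$, there is a polynomial-time statistic satisfying, with probability at least $1-\alpha$,*

$$\frac{\epsilon^2}T\le\frac{U_n}T\le C\Big(1+\frac d\lambda\Big)\Big(\frac{\epsilon^2}T+\sqrt{\frac dn}\Big).$$

*The constants depend only on $\chi,\Lambda,\alpha$.*

The margin $\lambda$ is a property of the predictor. It is positive for generic fully supported heads once $T\ge d+\ell$. The true heads may concentrate a latent direction on a few tasks, and the next lemma deals with this.

**Lemma 9 (Reweighting).** *Let $G\in\mathbb R^{T\times k}$ and $\theta>0$. There is a diagonal matrix $0\preceq\Omega\preceq I$ with at most $k/\theta$ diagonal entries below one, and a matrix $0\preceq P\preceq I$, such that*

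$$\operatorname{tr}P\le k,\qquad P_{tt}\le\theta\ \text{ for all }t,\qquad P\Omega G=\Omega G .$$

*Proof.* For $\nu>0$, put $\Omega=\operatorname{diag}(e^{u_t/2})$ and minimize

$$\log\det(\nu I+G^\top\Omega^2G)-\theta\sum_tu_t$$

over $u\le0$. The objective is coercive on this set. Its $t$-th derivative is $P_{tt}-\theta$, where $P=\Omega G(\nu I+G^\top\Omega^2G)^{-1}G^\top\Omega$.

At a minimum, $P_{tt}\le\theta$, with equality whenever $u_t<0$. Since $\operatorname{tr}P\le k$, there are at most $k/\theta$ such indices. Finally, $\|(I-P)\Omega G\|_{\rm op}\le\sqrt\nu/2$. Take a subsequential limit as $\nu\to0$. □

*Proof of Theorem 8.* Put $m=p-\tilde p$, so that $m_t=c_t\delta_t$ with $c_t\in[a,\chi a]$. By conditional independence, $\Gamma$ is the off-diagonal part of $\mathbb E[mm^\top]$.

(a) The vector $\eta^\circ-\tilde\eta$ lies in the column space of some $G\in\mathbb R^{T\times k}$. Apply Lemma 9 with $\theta=1/(8\chi^2)$. Put $J=\{t:\Omega_{tt}=1\}$ and $v=\Omega(\eta^\circ-\tilde\eta)$.

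We have $Pv=v$ and $\langle\Omega m,v\rangle\ge a\|v\|^2-\chi a\|e\|\|v\|$. Therefore

$$(\Omega m)^\top P\,\Omega m\ge a^2(\|v\|-\chi\|e\|)_+^2\ge a^2\big(\tfrac12\|v\|^2-\chi^2\|e\|^2\big).$$

The diagonal terms of this quadratic form total at most $\theta\|\Omega m\|^2\le\frac{a^2}4(\|v\|^2+\|e\|^2)$. Taking $Q=\Omega P\Omega$ gives

$$\mathbb E\|v\|^2\le4\Phi/a^2+5\chi^2\gamma^2 .$$

Now use $\sum_{t\in J}\delta_t^2\le2\|v\|^2+2\|e\|^2$.

(b) Each of $\Phi$ and $\Psi$ is at most $\mathbb E\|m\|^2=\epsilon^2/2$. This gives the lower bound.

Let $H=\sum_{t\in J}\mathbb E\delta_t^2$ and $\vartheta=\sqrt{H/\lambda}$. Every unit vector of $\operatorname{span}(1,W)$ is a constant plus $\sum_{t\in J}\beta_t\tilde\eta_t$ with $\|\beta\|\le\lambda^{-1/2}$. It is thus within $\vartheta$ of $\operatorname{span}(1,\eta)$, whose dimension is at most $d+1$. If $\vartheta<1$, the dimensions agree and the roles can be reversed. If $\vartheta\ge1$, the reversed statement is trivial.

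With $\Pi$ the projection onto $\operatorname{span}(1,W)$, it follows that $\|(I-\Pi)\delta_t\|_2\le\Lambda\vartheta$ for every task. Hence

$$a\|\delta_t\|_2^2\le\mathbb E[m_t\delta_t]\le\big(\|\Pi m_t\|_2+\chi a\Lambda\vartheta\big)\|\delta_t\|_2 .$$

Divide by $a\|\delta_t\|_2$, square, and sum over $t\notin J$. Since $\sum_t\|\Pi m_t\|_2^2=\Psi$,

$$\mathbb E\|\delta\|^2\le(1+2\ell\chi^2\Lambda^2/\lambda)H+2\Psi/a^2 .$$

Part (a) and $\epsilon^2\le2\chi^2a^2\mathbb E\|\delta\|^2$ give the upper bound.

The sample versions of $\Gamma$ and $\mathbb E[RV^\top]$ have mean squared Frobenius errors at most $T^2/n$ and $T(d+1)/n$. Also, $\Phi$ is $\sqrt k$-Lipschitz in $\Gamma$ for the Frobenius norm. Markov's inequality now yields $U_n$, as in (8). □

### 5.2 UNKNOWN NONLINEAR HEADS

Some restriction on the heads is necessary. With arbitrary fully supported heads, one coordinate can index all $2^T$ label patterns, and the argument of Lemma 5 defeats any number of tasks. A parametric form, however, is not needed.

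Let $Z$ lie in the open unit ball of $\mathbb R^d$, and let $\mathbb E[Y\mid X]=q(Z)$ for a $C^1$ map $q$ into $[0,1]^T$. For $c,r\in(0,1]$, call $q$ *$(c,r)$-conditioned* if, for all $z,z'$ and $t$,

$$c\sqrt T\|z-z'\|\le\|q(z)-q(z')\|\le\sqrt T\|z-z'\|,\qquad\|\nabla q_t(z)\|^2\le d,$$

and $\|Dq(z)-Dq(z')\|_{\rm op}\le c\sqrt T/2$ whenever $\|z-z'\|\le r$. These conditions say that the tasks jointly separate points, that no task dominates, and that the Jacobian varies slowly. No single head need be injective or monotone.

**Theorem 10 (Visible dependence bounds hidden variance).** *Let $q$ be $(c,r)$-conditioned, put $\rho=cr/2$, and suppose $T\ge C_0d\rho^{-2}\log(2/\rho)$ for a sufficiently large absolute constant $C_0$. For every law of $Z$,*

$$\frac1T\sum_t\operatorname{Var}q_t(Z)\le7\Delta,\tag{9}$$

*where $\Delta$ is the total variation distance between the law of $Y$ and the product of its marginals. Consequently, every jointly calibrated predictor is Bayes optimal on all tasks.*

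*Proof.* Put $p=\mathbb Eq(Z)$, $u=q(Z)-p$ and $v=\mathbb E\|u\|^2$. Call $z$ *far* if $\|q(z)-p\|\ge\rho\sqrt T$, and *near* otherwise. Let $\pi$ be the probability that $Z$ is far.

*Far points.* Choose a $\rho/4$-net of the far points, consisting of at most $(9/\rho)^d$ far points. Let $\theta$ range over the values of $q-p$ on the net. Each far value of $u$ satisfies $\langle\theta,u\rangle\ge\frac34\|\theta\|^2$ for some $\theta$.

Let $f(x)$ be the probability, under independent labels with means $p+x$, that

$$\langle\theta,Y-p\rangle\ge\tfrac12\|\theta\|^2\quad\text{for some }\theta .$$

We may assume $\rho\sqrt T\ge12$. Hoeffding's inequality gives $f(u)\ge1/2$ at far points, and

$$f(x)\le\beta:=(9/\rho)^de^{-\rho^2T/8}\qquad\text{for }\|x\|\le3 .$$

The function $f$ is multilinear. For $\|x\|\le1$, its first and second partial derivatives are therefore differences of values at points of norm at most $3$. They are bounded by $\beta$ and $2\beta$, respectively. Use Taylor's theorem when $\|u\|\le1$, and $f\ge0$ when $\|u\|>1$, to get

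$$f(u)-f(0)-\langle\nabla f(0),u\rangle\ge\tfrac12\mathbf 1\{Z\text{ is far}\}-2T\beta\|u\|^2 .$$

The left side has expectation at most $\Delta$, because $\mathbb Eu=0$. Thus

$$\pi\le2\Delta+4T\beta v.\tag{10}$$

*Near points.* Fix a near point $z_0$, and let $P$ project onto the range of $Dq(z_0)$. If there is no near point, take $P=0$. In either case $P_{tt}\le d/(c^2T)$.

All near points lie within $2\rho/c=r$ of $z_0$. Integrating $Dq$ along the segment between two of them gives

$$\|(I-P)(q(z)-q(z'))\|\le\tfrac12c\sqrt T\|z-z'\|\le\tfrac12\|q(z)-q(z')\|.$$

Apply this to two independent copies of $Z$. Since $\|q(z)-q(z')\|^2\le T$ always, we obtain $\mathbb E\|Pu\|^2\ge\frac34(v-\pi T)$.

The statistic $\sum_{t\ne t'}P_{tt'}(Y_t-p_t)(Y_{t'}-p_{t'})$ lies in $[-T,T]$ and has mean zero under the product law. Its actual mean is $\mathbb E\|Pu\|^2-\sum_tP_{tt}\mathbb Eu_t^2$. Therefore

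$$2T\Delta\ge\tfrac34(v-\pi T)-\frac{dv}{c^2T}.$$

Together with (10), this gives

$$\Big(\frac34-\frac d{c^2T}-3T^2\beta\Big)v\le\frac72T\Delta .$$

For large $C_0$ the bracket is at least $1/2$, which proves (9).

For a jointly calibrated predictor, apply (9) conditionally on the prediction. There $\Delta=0$, so $q(Z)$ equals its conditional mean, which is the prediction. □

**A certificate over this class.** Round the fitted means $\tilde p(X)$ to a grid of mesh $h$, obtaining $\bar p$. Let $\Theta$ be the expected total variation distance between the law of $Y$ given $\bar p$ and the product law with means $\bar p$.

In a cell where this distance is $\Theta_j$, each marginal mean is off by at most $\Theta_j$, so $\Delta\le(T+1)\Theta_j$. Applying (9) in each cell gives

$$\tfrac1T\,\mathbb E\|q(Z)-\tilde p(X)\|^2\le3\big((7T+8)\Theta+h^2\big).$$

The quantity $\Theta$ is a Lipschitz function of a finite probability table, so it has uniformly valid confidence bounds. It is at most $Th$ when the predictor is right. Letting $h\to0$ slowly gives a certificate valid over the whole class of Theorem 10, which vanishes for a correct predictor. We claim no optimal rate here.

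## 6 SCOPE

**Limitations.** Conditional independence of the labels is assumed throughout, and the tasks must be observed on the same inputs. The rates in Theorems 3 and 8 require a known probability floor or score bound.

Theorems 3 and 8(b) also require that the true dimension not exceed the fitted one. Theorem 2 needs only an upper bound on it. Theorem 8(a) tolerates misspecification, but does not name its exceptional tasks. The conditioning in Theorem 10 is an assumption on the truth.

The witnesses for Theorem 3(c) use dependent factors, so assuming independent factors might make further patterns certifiable. The constants are conservative, and we report no experiments.

## 7 CONCLUSION

Tasks that share a low-dimensional representation can take the place of repeated labels. For conditionally independent logit tasks with a small probability floor and fitted heads in general position, this happens exactly when every set of coordinates is outnumbered by the tasks touching it. Held-out labels then determine the excess risk up to a constant factor and an unavoidable $n^{-1/2}$ term. In this setting, the probability matching assumed by identifiability theorems can be checked from data.
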